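# THE ORDER OF NECESSARY CONDITIONS NEEDED TO DETECT DESCENT IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an unconstrained problem with $r$ smooth objectives on $\mathbb R^N$, $N\ge2$, all of which decrease by at least a multiple of $\|x\|^k$ along a sequence tending to the origin. We ask at which order the higher-order necessary conditions along arcs first reject the origin. For fixed $k$ and $r$, we prove that the worst-case order is bounded by a polynomial in $N$ if and only if $k\le3$ or $k+r\le6$. With one objective it equals $k$ for $k\le5$ and is exponential in $N$ for $k\ge6$. With two objectives it equals $1,2,6,12$ for $k=1,2,3,4$ and is exponential for $k\ge5$. For $k=3$ the degree of the polynomial bound must grow linearly with $r$.

**Keywords** Higher-order necessary conditions, local weak minimum, descent of order $k$, descent arcs, curve selection.

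## 1 Introduction

The word "order" has two meanings in the theory of optimality conditions. In necessary conditions built on higher-order tangent vectors it counts powers of the parameter of an arc (see, e.g., [6], [7], [14]). In the strict Pareto minima of Jiménez [10] it counts powers of the distance to the reference point. Luu [12] uses the first meaning for his necessary conditions and the second for his sufficient conditions. It is natural to compare the two. If all objectives decrease like $-\|x\|^k$ along some sequence, then their derivatives up to order $k$ already rule out minimality. How many of the necessary conditions must be checked before one of them fails?

For one objective, Anandkumar–Ge [2] characterized the points without third-order descent. Ahmadi–Zhang [1] proved that a cubic polynomial has a descent parabola at every point which is not a local minimum. For general semialgebraic sets, the quantitative curve selection lemma of Basu–Roy [4] gives bounds that are exponential in the dimension. These results do not say for which rates of descent, and for how many objectives, such growth really occurs.

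We decide, for every rate $k$ and every number $r$ of objectives, whether the required order is polynomially bounded in the dimension $N$. For smooth unconstrained problems with $N\ge2$, its worst-case value is as follows, where $c_r>0$ depends only on $r$.

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $k\le2$ | $k$ | $k$ | $k$ |
| $k=3$ | $3$ | $6$ | between $c_rN^{\lfloor (r-2)/4\rfloor}$ and $3(2N)^r$ |
| $k=4$ | $4$ | $12$ | $\ge2^{\sqrt N}$ |
| $k=5$ | $5$ | $\ge5\cdot2^N$ | $\ge5\cdot2^N$ |
| $k\ge6$ | $\ge3\cdot2^N$ | $\ge5\cdot2^N$ | $\ge5\cdot2^N$ |

The entries equal to $k$ follow from classical arguments and are included for completeness. The most delicate entry is the dimension-free value $12$. Two ideas are borrowed. The polynomial bound for $k=3$ follows the principle of Barvinok [3] and Grigoriev–Pasechnik [9] that a few quadrics have polynomial complexity, and we obtain it from a degree formula of Nie–Ranestad [13]. The lower bounds use chains of powers of the kind familiar from effective Łojasiewicz inequalities (see Kollár [11]). Our task there is to realize such chains at the lowest possible rate of descent.

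## 2 Notions and definitions

Let $f=(f_1,\dots,f_r)$ be of class $C^\infty$ near $0\in\mathbb R^N$, with $f(0)=0$. We consider the unconstrained minimization of $f$ with respect to $\mathbb R^r_+$. Inequalities between vectors, strict or not, are componentwise. We write $a\lesssim b$ for $a\le Cb$ with a constant $C$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

For $v_1,\dots,v_n\in\mathbb R^N$, let $H_j^i$ be the $j$th derivative at $t=0$ of $f_i(tv_1+\dots+\frac{t^n}{n!}v_n)$. In the absence of constraints, the necessary condition of order $n$ in [12, Theorem 3.2] reads as follows.

$(C_n)$ *For all $i$ and all $v_1,\dots,v_n$ such that*
$$H_j^l\le0\ \ (j<n,\ l\ne i),\qquad H_n^l<0\ \ (l\neq i),\qquad H_j^i=0\ \ (j<n),$$
*one has $H_n^i\ge0$.*

Let $\nu(f)$ be the least $n$ for which $(C_n)$ fails, with $\nu(f)=\infty$ if there is none. We say that $f$ has *descent of order $k$* iff there are $\delta>0$ and nonzero points $x_j\to0$ with
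$$f_i(x_j)\le-\delta s_j^k\quad(i=1,\dots,r),\qquad s_j=\|x_j\|.\tag{1}$$
This property depends only on the Taylor polynomial of degree $k$. The quantity in the table is
$$\nu(k,r,N)=\sup\{\nu(f): f\text{ has descent of order }k\}.$$
When using (1) we pass to subsequences freely, so that bounded sequences converge, and we often omit the index $j$. An *arc* is a smooth curve $x(t)$ with $x(0)=0$.

**Lemma 2.1** *One has $\nu(f)\le n$ iff there are an arc and $\kappa>0$ with $f_i(x(t))\le-\kappa t^n$ for all $i$ and all small $t>0$.*

*Proof* Vectors violating a condition of order at most $n$ define such an arc. Conversely, along such an arc $f_i$ has a finite order $n_i\le n$ and a negative leading coefficient. Replace $t$ by $t/(1-Kt)$. The coefficient of $t^{n_i+p}$ becomes a polynomial of degree $p$ in $K$ with negative leading coefficient. For large $K$, the derivatives of the new arc violate the condition of order $\max_i n_i$. ∎

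Thus $\nu(f)$, like descent of order $k$, is unchanged by smooth changes of coordinates and by multiplying the objectives by positive smooth functions. Moreover, $\nu(k,r,N)$ is nondecreasing in each argument, and the example $f_i=-x_1^k$ gives $\nu(k,r,N)\ge k$.

We shall use three classical facts.

**(F1)** (Splitting lemma) A smooth function with zero value, zero gradient and positive semidefinite Hessian at $0$ equals $\|u\|^2+g(z)$ in suitable coordinates $(u,z)$, where $g=O(\|z\|^3)$. We write $g_p$ for the homogeneous Taylor term of $g$ of degree $p$. The form $g_3$ is the cubic term of the original function restricted to the kernel of its Hessian.

**(F2)** (Dines [8]) The range of a pair $q=(q_1,q_2)$ of real quadratic forms is a convex cone. By separation, if $q<0$ has no solution, then $\Lambda\cdot q$ is positive semidefinite for some nonzero $\Lambda\ge0$ (Yuan [15]).

**(F3)** (see [5, Theorem 4.5.1]) An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros. It occurs to an even power in every nonzero nonnegative polynomial.

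**Lemma 2.2** *Let $\alpha,\gamma$ be linearly independent cubic forms with $\alpha\gamma\ge0$. Then $\alpha=\ell A$ and $\gamma=\ell G$, where $\ell$ is linear and $A,G$ are positive semidefinite quadratic forms.*

*Proof* Write $\alpha=\alpha_0A$ with $A\ge0$, where $\alpha_0$ is, up to sign, the product of the sign-changing irreducible factors of odd multiplicity. Write $\gamma=\gamma_0G$ likewise. By (F3), $\gamma_0$ is a positive multiple of $\alpha_0$. The degree of $A$ is even, and it is not zero because $\alpha,\gamma$ are independent. Hence $\alpha_0$ is linear. ∎

## 3 Upper bounds for the order of necessary conditions

We first treat the cases in which the two notions of order agree.

**Theorem 3.1** *If $k\le2$, or if $r=1$ and $k\le5$, then $\nu(k,r,N)=k$.*

*Proof* Let $x_j/s_j\to v$. For $k=1$ take the ray $tv$. For $k=2$ we have $f'(0)v\le0$. Put $w_j=(x_j-s_jv)/s_j^2$. Whenever $f_i'(0)v=0$, (1) gives
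$$f_i'(0)w_j+\tfrac12f_i''(0)(v,v)\le-\delta+o(1).$$
So the arc $tv+t^2w_j$ works for a large fixed $j$.

Now let $r=1$ and $3\le k\le5$. Unless $\nu(f)\le2$, (F1) applies, and $g$ has descent of order $k$ along a sequence with some limit direction $v$. If $g_3\ne0$, a ray gives $\nu(f)\le3$. Otherwise $k\ge4$, and a ray gives $\nu(f)\le4$ unless $g_4\ge0$. In the remaining case (1) forces $k=5$, $g_4(v)=0$ and $g_5(v)<0$, so the ray $tv$ works. ∎

We turn to two objectives. For $k\ge3$ consider
$$f_1=x_1^{k-1}-2x_2^k,\qquad f_2=x_2^k-x_1^{k-1}.$$
This pair has descent of order $k$ along $x_1^{k-1}=\frac32x_2^k$. Where $f<0$ we have $x_2^k<x_1^{k-1}<2x_2^k$ and $|f_i|<x_2^k$. Along an arc as in Lemma 2.1, the order of $x_2(t)$ is therefore finite and divisible by $k-1$. Hence
$$\nu(k,2,N)\ge k(k-1)\qquad(N\ge2).\tag{2}$$
We shall show that for $k=3,4$ this planar example is extremal in every dimension.

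**Lemma 3.1** *Let $r=2$ and $k\in\{3,4\}$. If $f$ has descent of order $k$ and $f'(0)\ne0$, then $\nu(f)\le k$.*

*Proof* We may assume that $f_1$ is a coordinate function $\ell$. It suffices to find an arc in $\{\ell\le0\}$ on which $f_2\le-\kappa t^k$, since we can then lower the coordinate $\ell$ by $\varepsilon t^k$.

Suppose that $f_2'(0)\ne0$. Either $\nu(f)=1$, or $f_2'(0)$ is a negative multiple of $\ell$. In the latter case, projecting $x_j$ onto $\{\ell=0\}$ decreases $f_2$, and we apply Theorem 3.1 on this hyperplane.

Suppose that $f_2=q+c+d+O(\|x\|^5)$, with terms of degrees $2,3,4$. A ray works unless $q\ge0$ everywhere and $c\ge0$ on $K\cap\{\ell\le0\}$, where $K=\ker q$. In that case choose a complement of $K$, contained in $\ker\ell$ if $\ell|_K\ne0$. Decompose $x_j=z_j+u_j$ accordingly, with $z_j\in K$. Then $\ell(z_j)\le0$, $\ell(u_j)\le0$, and
$$f_2(x_j)=q(u_j)+c(z_j)+O(\|u_j\|s_j^2+s_j^4).$$
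Hence $u_j=O(s_j^2)$, $0\le c(z_j)\lesssim s_j^4$ and $k=4$. Let $z_j/s_j\to v$ and $u_j/s_j^2\to U$. Then $c(v)=0$ and $q(U)+c'(v)U+d(v)\le-\delta$, so $tv+t^2U$ is the required arc. ∎

**Theorem 3.2** *For all $N\ge2$, $\nu(3,2,N)=6$.*

*Proof* By (2) and Lemma 3.1, it suffices to prove $\nu(f)\le6$ for $f=q+c+O(\|x\|^4)$, where $q$ and $c$ are pairs of quadratic and cubic forms. We may assume that $q<0$ has no solution. Let $v_j=x_j/s_j\to v$. Then $q(v)\le0$, and for large $j$,
$$q(v_j)/s_j+c(v)<0.\tag{3}$$
If, say, $q_1(v)<0$, then $q_2(v)=0$ and $q_2(v_j)\ge0$. So $c_2(v)<0$, and the ray $tv$ works.

Let $q(v)=0$. If $q'(v)=0$, then by (3) the arc $t^2v+t^3v_j/\sqrt{s_j}$ gives $\nu(f)\le6$. If $q'(v)\ne0$, take $\Lambda$ from (F2). Then $\Lambda\cdot q'(v)=0$, so the range of $q'(v)$ is $\Lambda^\perp$, while $\Lambda\cdot c(v)<0$ by (3). Hence $q'(v)w+c(v)<0$ for some $w$, and the arc $tv+t^2w$ works. ∎

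**Theorem 3.3** *For all $N\ge2$, $\nu(4,2,N)=12$.*

*Proof* In view of (2), suppose that $f$ has descent of order $4$ and $\nu(f)>12$. By Lemma 3.1, $f'(0)=0$.

*Step 1: a test for families of arcs.* Given $\lambda\ge0$, put $\varphi=f_1+\lambda f_2$ and $h=f_2$. Let $X(t,\omega)$ be a polynomial family of arcs such that, for all $\omega$,
$$\varphi(X)=t^m(\Phi(\omega)+O(t)),\qquad h(X)=t^{m'}(\Psi(\omega)+O(t)),$$
where $m\le12$ and $m'<12$. Call $\omega$ *admissible* if it is a regular zero of $\Psi$, or if $\lambda=0$ and $\Psi(\omega)<0$. We claim that
$$\Phi\ge0\ \text{ on the closure of the set of admissible points.}\tag{4}$$
Indeed, let $\omega$ be admissible with $\Phi(\omega)<0$. If $\lambda=0$ and $\Psi(\omega)<0$, the arc $X(t,\omega)$ gives $\nu(f)\le12$. At a regular zero, the implicit function theorem gives $\omega(t)$ with $\omega(0)=\omega$ and $h(X(t,\omega(t)))=-\varepsilon t^{12}$. For small $\varepsilon>0$ we also have $f_1=\varphi-\lambda h\le-\kappa t^{12}$ on this arc. This proves (4).

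Say that the family *captures* the sequence (1) if $m'<m$ and $x_j=X(t_j,\omega_j)$ with $t_j=s_j^{4/m}$ and $\omega_j\to\omega_0$. Then $\Phi(\omega_0)<0$ and $\Psi(\omega_0)\le0$. If $\lambda>0$, then $\Psi(\omega_0)=0$, because $\varphi/\lambda<h<0$ at $x_j$. By (4),
$$\text{if every zero of $\Psi$ is a limit of admissible points, the family cannot capture (1).}\tag{5}$$

By (F2), after relabelling we may choose $\lambda$ so that $\varphi$ has a positive semidefinite Hessian. Write $\varphi=\|u\|^2+g(z)$ by (F1), and let $a(z)$ be the quadratic part of $h(0,z)$.

*Step 2: reduction to $a\ge0$.* If $\lambda>0$ and $a\le0$, exchanging the objectives replaces $a$ by $-\lambda a\ge0$. So we must exclude two cases: $\lambda=0$ and $a$ takes a negative value; or $\lambda>0$ and $a$ is indefinite.

The family $(u,z)=(0,tZ)$ has $\Phi=g_3$ and $\Psi=a$. In both cases every zero of $a$ is a limit of admissible points. In the first case, (4) shows that the odd form $g_3$ vanishes on the open set $\{a<0\}$, so $g_3=0$. In the second case it vanishes on $\{a=0\}$, so $g_3=\ell a$ with $\ell$ linear, by (F3). Multiplying $f_2$ by $1-\ell(z)/\lambda$ preserves all quadratic parts and replaces $\varphi$ by $\varphi-\ell h$. After a new application of (F1) we again have $g_3=0$.

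Now $\varphi(x_j)<0$ gives $u_j=O(s_j^2)$. So the family $(t^2U,tZ)$, with $m=4$, $m'=2$ and $\Psi=a(Z)$, captures (1). This contradicts (5).

We may therefore write $z=(y,\zeta)$ with $a=\|y\|^2$. The quadratic part of $h$ is then $H(u,y)+B(u,\zeta)$, where $H(0,y)=\|y\|^2$ and $B$ is bilinear. Here and below a block of variables may be absent.

*Step 3: $B=0$.* Suppose that $B\ne0$, and let $b(\zeta)$ be the cubic part of $h(0,0,\zeta)$. The family $(u,y,\zeta)=(t^2U,0,tZ)$ has $\Phi=g_3(0,Z)$ and $\Psi=B(U,Z)+b(Z)$. Each $Z$ with $B(\cdot,Z)\ne0$ extends to an admissible point. By (4) and oddness, $g_3(0,\cdot)=0$. Thus
$$g_3=\langle y,\beta(\zeta)\rangle+O(\|y\|^2\|z\|)$$
with $\beta$ quadratic.

The family $(t^5U,t^4Y,t^3Z)$ has $m=10$, $m'=8$ and
$$\Phi=\|U\|^2+\langle Y,\beta(Z)\rangle,\qquad \Psi=\|Y\|^2+B(U,Z).$$
If $\beta\ne0$, take $Z$ with $\beta(Z)\ne0$ and $B(\cdot,Z)\ne0$. Put $Y=-\varepsilon\beta(Z)$ and solve $\Psi=0$ with $U=O(\varepsilon^2)$. This gives an admissible point with $\Phi<0$. Hence $\beta=0$.

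The inequalities $\varphi(x_j)<0$ and $h(x_j)<0$ now give
$$\|u\|^2\lesssim\|y\|^2s+s^4,\qquad\|y\|^2\lesssim\|u\|s+s^3.$$
Therefore $u=O(s^2)$ and $y=O(s^{3/2})$. So (1) is captured by $(t^4U,t^3Y,t^2Z)$, with $m=8$, $m'=6$ and $\Psi=\|Y\|^2+B(U,Z)+b(Z)$. Choose $U_1,Z_1$ with $B(U_1,Z_1)\ne0$. At every point, the Hessian of $\Psi$ has negative determinant on the plane spanned by these two directions. By the Morse lemma in this plane, every singular zero of $\Psi$ is a limit of regular zeros. This contradicts (5).

*Step 4: the remaining normal form.* Since $B=0$, the quadratic part $q=(q_1,q_2)$ of $f$ depends only on $\xi=(u,y)$, and
$$q(\xi)\le0\ \Longrightarrow\ \xi=0.\tag{6}$$
Let $c=(c_1,c_2)$ be the cubic part of $f(0,\zeta)$. Then
$$f=q(\xi)+c(\zeta)+O(\|\xi\|\|x\|^2+\|x\|^4),\qquad \|\xi_j\|^2\lesssim\|c(\zeta_j)\|+s_j^4,\tag{7}$$
where the second estimate follows from the first and (6). The arcs $(t^3\xi,t^2\zeta)$ show that
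$$q(\xi)+c(\zeta)<0\ \text{ has no solution.}\tag{8}$$
In particular $c_1c_2\le0$, since $c$ is odd. We may assume that $\|c(\zeta_j)\|/s_j^4$ either is bounded or tends to infinity.

*Step 5: the bounded case.* Let $\xi_j/s_j^2\to U$, $Z_j=\zeta_j/s_j\to Z$ and $e_j=c(Z_j)/s_j\to e$. Then $c(Z)=0$. There is a polynomial map $R$ such that, locally uniformly in $(U',Z')$,
$$f(s^2U',sZ')=s^3c(Z')+s^4R(U',Z')+O(s^5).$$
By (1), $e+R(U,Z)<0$. It suffices to find a smooth curve $Z(t)$ with
$$c(Z(t))=t^\mu(e'+O(t)),\qquad 1\le\mu\le3,$$
where $Z(0)$ and $e'$ are as close as we please to $Z$ and $e$. The arc $(t^{2\mu}U,t^\mu Z(t))$ then gives $\nu(f)\le4\mu\le12$.

If $e=0$, take $Z(t)=Z$. Let $e\ne0$. By Lemma 2.2, either $c_1,c_2$ are dependent or $c=\ell\cdot(A,-G)$. If the latter holds with $(A,G)(Z)\ne0$, then $\ell(Z)=0$ and $e$ is a multiple of $(A,-G)(Z)$. A line through $Z$ transversal to $\ker\ell$ then works with $\mu=1$.

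Otherwise $c_1,c_2$ are dependent, or $Z\in\ker A\cap\ker G$. In either case, for a large fixed $j$,
$$c(Z+\tau(Z_j-Z))=\sigma(\tau)e_j,$$
where $\sigma$ is a scalar polynomial of degree at most $3$ with $\sigma(0)=0<\sigma(1)$. Start at the last zero of $\sigma$ in $[0,1)$ and move towards $Z_j$ at a suitable constant speed. This gives $Z(t)$ with $e'=e_j$.

*Step 6: a new multiplier in the unbounded case.* Put $\rho_j^2=\|c(\zeta_j)\|$. By (7) we have $\xi_j/\rho_j\to\eta$ and $c(\zeta_j)/\rho_j^2\to e$, with $\|e\|=1$ and $q(\eta)+e\le0$. By (8) and oddness, the cone $\operatorname{range}(q)+\mathbb Re$ misses the open negative quadrant. It is convex by (F2). So there is a nonzero $\Lambda\ge0$ with $\Lambda\cdot q\ge0$ and $\Lambda\cdot e=0$. It follows that $\Lambda\cdot q(\eta)=0$.

After relabelling we may assume that $\Lambda=(1,\lambda)$ and $e_2<0$. This is clear if $\Lambda>0$, and in that case $q(\eta)=-e$. If $\Lambda=(1,0)$, the alternative $e=(0,1)$ is excluded by (6) and $q(\eta)+e\le0$.

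Redefine $\varphi,h$ with this $\lambda$, and split $\xi=(u,y)$ anew, linearly, so that $\Lambda\cdot q=\|u\|^2$. On $\{u=0\}$ we have $q_1=-\lambda q_2$, so $q_2$ is definite there by (6). It is positive definite, by (6) if $\lambda=0$ and by $q_2(\eta)=-e_2$ if $\lambda>0$. Normalize it to be $\|y\|^2$. With $\alpha=-c_2$ and $\gamma=c_1+\lambda c_2$, Taylor's formula gives
$$\begin{aligned}
h&=q_2(u,y)-\alpha(\zeta)+O(\|\xi\|\|x\|^2+\|x\|^4),\\
\varphi&=\|u\|^2+\gamma(\zeta)+\langle u,\beta_0(\zeta)\rangle+\langle y,\beta(\zeta)\rangle+E(y,y,\zeta)+d(\zeta)\\
&\qquad+O\big(\|u\|\|\xi\|\|x\|+\|y\|^3+\|\xi\|\|x\|^3+\|x\|^5\big).
\end{aligned}\tag{9}$$
Here $\beta_0$ and the new $\beta$ are quadratic, $E$ is trilinear and $d$ is quartic. Along the sequence,
$$\alpha(\zeta_j)>0,\qquad \frac{\gamma(\zeta_j)}{\alpha(\zeta_j)}\to0,\qquad \frac{\|y_j\|^2}{\alpha(\zeta_j)}\to\theta\in[0,1],\tag{10}$$
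and $\theta=1$ if $\lambda>0$.

A point with $\gamma(\zeta)<0<\alpha(\zeta)$ would contradict (8): take $\xi=0$ if $\lambda=0$, and otherwise take $u=0$ and $\|y\|^2$ slightly below $\alpha(\zeta)$. By oddness, $\alpha\gamma\ge0$. If $\alpha,\gamma$ are dependent, then $\gamma=0$ by (10). With Lemma 2.2 we can therefore write
$$\zeta=(p,w),\qquad \alpha=\ell A,\qquad \gamma=\ell\,\|p\|^2.$$
Here either $\ell$ is linear and $A$ is a positive semidefinite quadratic form, or else $\ell\equiv1$, $A=\alpha$ and $p$ is absent. By (10), $\ell(\zeta_j)>0$ and $\|p_j\|^2=o(A(\zeta_j))$. Consequently $p_j=o(s_j)$ and $A(0,w_j)>0$ for large $j$.

*Step 7: conclusion.* We use one of the following two families.

(i) If $\ell(0,\cdot)\not\equiv0$, take $(u,y,p,w)=(t^4U,t^3Y,t^3P,t^2W)$, and put $L=\ell(0,W)$ and $\mu=2$.

(ii) If $\ell(0,\cdot)\equiv0$, take $(u,y,p,w)=(t^6U,t^5Y,t^4P,t^3W)$, and put $L=\ell(P,0)$ and $\mu=3$.

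By (9), both have $m=4\mu-1$, $m'=4\mu-2$ and
$$\Phi=\langle Y,\beta(0,W)\rangle,\qquad\Psi=\|Y\|^2-LA(0,W).$$
Where $LA(0,W)>0$, all $Y$ on the sphere $\Psi=0$ are admissible. So (4) gives $\beta(0,W)=0$ on a nonempty open set, and hence identically. Thus $\beta(\zeta)=M(\zeta)p$ with $M$ linear, and we may apply (4) to the same family with $m=4\mu$.

For a point with $\ell(\zeta)>0$ and a scale $s>0$, introduce the variables
$$Z=\frac\zeta s,\qquad U=\frac u{s^2},\qquad V=\frac{y}{s^{3/2}\sqrt{\ell(Z)}},\qquad \Pi=\frac{\sqrt{\ell(Z)}\,p}{s^{3/2}}.$$
If $x=O(s)$ and $V$ is bounded, (9) becomes
$$\varphi/s^4=F(U,V,\Pi,Z)+O\big(\sqrt s\,(1+\|U\|^2)\big),\tag{11}$$
where
$$F=\|U\|^2+\|\Pi\|^2+\langle U,\beta_0(Z)\rangle+\langle V,M(Z)\Pi\rangle+\ell(Z)E(V,V,Z)+d(Z).$$
For $x_j$ and $s_j$ we have $\|V_j\|^2=(\theta+o(1))A(Z_j)$, so $V_j$ is bounded. As $\varphi(x_j)<0$, (11) shows that $U_j$ and $\Pi_j$ are bounded as well. In the limit we obtain
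$$F(U,V,\Pi,(0,W))<0,\qquad\|V\|^2=\theta A(0,W),\tag{12}$$
with $\ell(0,W)\ge0$ in case (i) and $\ell(\Pi,0)\ge0$ in case (ii).

A small change of $W,\Pi,V$ preserves (12), makes this last inequality strict, and gives $A(0,W)>0$. Indeed, if $\ell\equiv1$ we take $W=w_j/s_j$ with $j$ large. Otherwise we use that $\{A(0,\cdot)>0\}$ is open and dense.

Choose $P,Y$ with $\sqrt L\,P=\Pi$ and $Y=\sqrt L\,V$. In case (ii) this means $P=\ell(\Pi,0)^{-1/3}\Pi$. Along the corresponding arc, with $s=t^\mu$, the variables in (11) tend to those in (12). So the coefficient of $t^{4\mu}$ in $\varphi$ is negative. On the other hand, $\Psi=(\theta-1)LA(0,W)$. If $\theta=1$, this is a regular zero because $Y\ne0$. If $\theta<1$, then $\lambda=0$ and $\Psi<0$. In both cases the point is admissible, contrary to (4). ∎

Next we give a bound for any number of objectives. Its point is that the terms of degree $k$ can be frozen at the limit direction, so that only quadrics remain when $k=3$.

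**Theorem 3.4** *Let $k\ge3$ and $N\ge2$. Then*
$$\nu(k,r,N)\le k\Delta,\qquad\Delta=\max_{0\le p\le\min\{r,N-1\}}\binom{N-1}p(k-1)^p(k-2)^{N-1-p}.$$
*In particular, $\nu(3,r,N)\le3(2N)^r$ and $\nu(k,r,N)\le k(2k-3)^{N-1}$.*

*Proof* Put $m=N-1$ and $d=k-1$. We use the following result [13, Proposition 2.1 and Theorem 2.2]. For a generic quadratic objective and $p\le m$ generic equality constraints of degree $d$ in $m$ variables, the constraint gradients are independent on the constraint variety, and the number of complex Lagrange points is $d^pD_{m-p}(1,d-1,\dots,d-1)$. Here $D_{m-p}$ is the sum of all monomials of degree $m-p$ in $p+1$ arguments. There are $\binom mp$ such monomials, so the number is at most $\Delta$ when $p\le r$.

Rotate so that $x_j/\|x_j\|$ tends to the first basis vector, and write $x=(s,z)$ with $z\in\mathbb R^m$. Let $P_i$ be the Taylor polynomial of $f_i$ of degree $k-1$, plus its Taylor term in $s^k$. Then $P_i$ has degree at most $d$ in $z$, and
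$$f_i=P_i+o(s^k)\quad\text{when }z=o(s).\tag{13}$$
Apply the curve selection lemma in the variables $(s,z/s)$. By (1) and (13), there is a semialgebraic curve $z^*(s)=o(s)$ with $P_i(s,z^*(s))+\frac\delta2s^k<0$ for all $i$ and all small $s>0$. These negative quantities are at most $-s^{M-1}$ for some integer $M>k$.

Consider the problem
$$\min_z\ \|z\|^2+s^ME_0(z)\quad\text{s.t.}\quad P_i(s,z)+\tfrac\delta2s^k+s^ME_i(z)\le0\quad(i=1,\dots,r).$$
Choose real polynomials $E_0$ of degree $2$ and $E_i$ of degree $d$ so that, at $s=1$, the data are generic for every subset of the constraints. They are then generic for all but finitely many $s$.

For small $s>0$ the objective is coercive and $z^*(s)$ is feasible. Hence there is a semialgebraic choice of minimizers $\hat z(s)=o(s)$, with a constant set of $p\le\min\{r,m\}$ active constraints. Write $\hat z$ as a convergent series in $s^{1/\mu}$ with $\mu$ minimal. Its $\mu$ conjugates are distinct and satisfy the same Lagrange equations. Therefore $\mu\le\Delta$. By (13), the arc $(t^\mu,\hat z(t^\mu))$ gives $\nu(f)\le k\mu$. The last bound in the statement follows from the binomial theorem. ∎

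## 4 Lower bounds for the order of necessary conditions

In this section the first coordinate of $x$ is denoted by $s$, and the remaining coordinates are written as $s$ times new variables. Thus $s^pP$ is a polynomial in $x$ whenever $P$ is a polynomial of degree at most $p$ in the new variables.

**Lemma 4.1** *Let $w$ be one of the new variables and $D$ a positive integer. Suppose that on $\{f<0\}$, near the origin,*
$$s>0,\qquad\min_i|f_i|\lesssim s^k,\qquad|w|^D\asymp s.$$
*Then $\nu(f)\ge kD$.*

*Proof* Along an arc as in Lemma 2.1 we have $t^n\lesssim s(t)^k$. So $s(t)$ has a finite order $\mu$, and $n\ge k\mu$. The smooth coordinate $s(t)w(t)$ has order $\mu+\mu/D$, which must be an integer. Hence $\mu\ge D$. ∎

**Theorem 4.1** *For all $N\ge2$,*
$$\nu(6,1,N)\ge3\cdot2^N,\qquad\nu(5,2,N)\ge5\cdot2^N,\qquad\nu(4,3,N)\ge2^{\sqrt N}.$$

*Proof* For variables $w_1,\dots,w_m$ put $\Sigma=\sum_{i<m}(w_{i+1}-w_i^2)^2$. Suppose that $w_m\to0$ and $\Sigma\le w_m^2/2$. Downward induction gives $w_i^2\asymp|w_{i+1}|$ and $|w_i|\ge|w_m|$. Consequently
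$$|w_1|^{2^{m-1}}\asymp|w_m|.\tag{14}$$
In each example below, descent is verified along a curve on which all the new variables tend to zero, so that $\|x\|\asymp s$.

*One objective.* Let $m=N-1$ and
$$f=s^4\big[\Sigma+(w_m^2-s)^2-s^2/4\big].$$
Along $\Sigma=0$, $s=w_m^2$ there is descent of order $6$. On $\{s=0\}$ we have $f\ge0$. So $f<0$ implies $|w_m^2-s|<|s|/2$. Hence $s>0$, $w_m^2\asymp s$, $\Sigma<s^2/4$ and $|f|\le s^6/4$. By (14), Lemma 4.1 applies with $D=2^m$.

*Two objectives.* Let $m=N-1$ and
$$f_1=s^4(\Sigma+w_m^4-2s),\qquad f_2=s^4(s-w_m^4).$$
Along $\Sigma=0$, $w_m^4=3s/2$ there is descent of order $5$. On $\{s=0\}$ we have $f_1\ge0$. So $f<0$ implies $0<s<w_m^4<2s$, $\Sigma<s$ and $|f_2|<s^5$. Lemma 4.1 applies with $D=2^{m+1}$.

*Three objectives.* Now the quartic $\Sigma$ has to be encoded by a cubic. Add variables $z$ and $u_{il}$ for $1\le i<l<m$, so that the dimension is $\binom m2+3$. Put $S=\sum_{i<m}w_i^2$ and
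$$P=\Sigma+w_m^2+(z^2-S^2)+2\sum_{i<l<m}(u_{il}-w_iw_l)^2.$$
The quartic terms cancel, so $\deg P\le3$. Define
$$f_1=s^2(S-z),\qquad f_2=s^3(P-3s/2),\qquad f_3=s^3(s-w_m^2).$$
Along $\Sigma=0$, $u_{il}=w_iw_l$, $w_m^2=5s/4$, $z=S+s^2$ there is descent of order $4$.

If $f<0$, then $f_3=s^4-s(sw_m)^2<0$ forces $s>0$, and $f_1<0$ gives $z>S\ge0$. Hence
$$s<w_m^2\le\Sigma+w_m^2\le P<3s/2.$$
So $\Sigma<w_m^2/2$ and $|f_3|<s^4$, and Lemma 4.1 gives $\nu(f)\ge4\cdot2^m$. For $N\ge3$ take $m=\lfloor\sqrt N\rfloor$, which satisfies $\binom m2+3\le N$. For $N=2$ use $\nu(4,3,2)\ge4$. ∎

The next result shows that the exponent in the bound $3(2N)^r$ has the right order in $r$.

**Theorem 4.2** *For all integers $L\ge1$ and $p\ge2$,*
$$\nu\big(3,\ 4L+2,\ L(p+1)+2\big)\ge6p^L.$$
*Consequently, for each $r\ge2$ there is $c_r>0$ such that $\nu(3,r,N)\ge c_rN^{\lfloor(r-2)/4\rfloor}$ for all $N$.*

*Proof* A *block* has variables $w_1,\dots,w_p,a,b$. Put $y=w_1$ and
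$$A=\sum_{i<p}w_{i+1}^2,\qquad B=\sum_{i<p}w_iw_{i+1},\qquad C=\sum_{i<p}w_i^2.$$
Its four objectives are
$$-sy,\qquad s^2(C-a),\qquad s^2(ya-2B-b),\qquad s^2(A+yb-s/4).$$
If they are negative and $s>0$, then $y>0$ and
$$\sum_{i<p}(w_{i+1}-yw_i)^2=A-2yB+y^2C<A+yb<s/4.$$
By the Cauchy–Schwarz inequality,
$$|w_p-y^p|\le\tfrac12\sqrt s\,\big(1+y^2+\dots+y^{2(p-2)}\big)^{1/2}.\tag{15}$$

Join $L$ blocks so that block $l$ has $w_1=y_{l-1}$ and $w_p=y_l$. Add the objectives $s^2(s-y_L^2)$ and $s^2(y_L^2-2s)$. This gives $4L+2$ objectives in $L(p+1)+2$ variables.

Let $y_0\downarrow0$, and set $w_i=y^i$, $a=C+s$, $b=ya-2B+s$ in each block, with $y_L^2=3s/2$. Then $A+yb=(y+y^2)s=o(s)$, so there is descent of order $3$.

If $f<0$, the last two objectives give $0<s<y_L^2<2s$ and $\min_i|f_i|<s^3$. Suppose that $y_l\to0$ and $|y_l|\ge\sqrt s$ as $x\to0$. Then (15) gives first $y_{l-1}\to0$, then $y_{l-1}^p\asymp|y_l|$, and hence $y_{l-1}\ge\sqrt s$. By downward induction, $y_0^{2p^L}\asymp s$. Lemma 4.1 applies with $D=2p^L$. The last assertion follows by monotonicity. ∎

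Combining the theorems above with (2) and the monotonicity of $\nu(k,r,N)$, we obtain the classification.

**Corollary 4.1** *Fix $k$ and $r$.*

(a) *The equality $\nu(k,r,N)=k$ holds for all $N$ iff $k\le2$, or $r=1$ and $k\le5$.*

(b) *The quantity $\nu(k,r,N)$ is bounded by a polynomial in $N$ iff $k\le3$ or $k+r\le6$.*

(c) *If $k\ge5$ and $k+r\ge7$, then $\log\nu(k,r,N)\asymp N$.*

Two finer questions are not settled here. For $k=4$ and $r\ge3$, our bounds leave a gap between $2^{\sqrt N}$ and $4\cdot5^{N-1}$. For $k=3$, the order is bounded in $N$ when $r\le2$ and unbounded when $r\ge6$, and we do not know which holds for $r=3,4,5$.

Finally, here is a small instance of Theorem 4.1.

**Example 4.1** On $\mathbb R^3$ let
$$f(x)=(x_1x_3-x_2^2)^2+(x_3^2-x_1^3)^2-\tfrac14x_1^6.$$
Along the arc $(t^4,t^5,t^6)$ we have $f=-t^{24}/4\sim-\|x\|^6/4$. Hence no smooth function with the same Taylor polynomial of degree six has a local minimum at the origin. This arc and the proof of Theorem 4.1 give $\nu(f)=24$. Thus $f$ satisfies the necessary conditions of all orders from $1$ to $23$.

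## References

[1] A. A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, arXiv:2008.06148.

[2] A. Anandkumar, R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, Proc. Conference on Learning Theory, 2016.

[3] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993), 1–13.

[4] S. Basu, M.-F. Roy, Quantitative curve selection lemma, arXiv:1803.00505.

[5] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[6] C. Cartis, N. I. M. Gould, Ph. L. Toint, Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization, arXiv:1705.07285.

[7] E. Constantin, Higher order necessary conditions in smooth constrained optimization, Contemp. Math. 479 (2009).

[8] L. L. Dines, On the mapping of quadratic forms, Bull. Amer. Math. Soc. 47 (1941), 494–498.

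[9] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005), 20–52.

[10] B. Jiménez, Strict efficiency in vector optimization, J. Math. Anal. Appl. 265 (2002), 264–284.

[11] J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999), 213–221.

[12] D. V. Luu, Higher-order optimality conditions in multiobjective optimization, Thang Long University.

[13] J. Nie, K. Ranestad, Algebraic degree of polynomial optimization, SIAM J. Optim. 20 (2009), 485–502; arXiv:0802.1233.

[14] J.-P. Penot, Higher-order optimality conditions and higher-order tangent sets, SIAM J. Optim. 27 (2017), no. 4.

[15] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, Math. Program. 47 (1990), 53–63.
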